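# Sharp Sample-Complexity Exponents for Root Identification in Linear Non-Gaussian Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian noise makes the root of a linear latent tree identifiable from its leaves, and the root fixes every causal direction. We determine how much data this takes. Consider the regular tree with branching number $b$, depth $h$ and $n$ leaves, with edge correlation $\theta$ and i.i.d. noise from any finite-variance non-Gaussian law that has a density and a tail index $\alpha\in[2,\infty]$. If $b\theta^2>1$, then $O(\log n)$ samples identify the root. If $b\theta^2<1$, the optimal sample size is $(b\theta^2)^{-\gamma h}n^{o(1)}$, where $\gamma=\min\{k,\alpha/2\}$ and $k$ is the order of the first non-Gaussian cumulant. The Kesten–Stigum bound is therefore the threshold for causal orientation under every such law. One test attains these rates without knowing the noise law or $\theta$. For arbitrary bounded-degree trees with known edge correlations bounded away from 0 and 1, we also determine the worst-case rate over noises with bounded moments and nonvanishing root skewness or excess kurtosis. Up to $n^{o(1)}$, it depends only on two electrical conductances at the root.

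## 1 Introduction

Many causal discovery methods recover relations among variables that are never measured. In linear models they typically obtain directions from non-Gaussianity, by testing whether certain linear combinations of observed variables are independent (Cai et al., 2019; Xie et al., 2020; 2024).

Latent trees are the basic hierarchical case. The leaves are observed, the internal nodes are latent, and all edges point away from one root. Covariances determine the undirected skeleton but carry no information about the root. Anonymous (2027) characterizes the root by a *three-terminal independence* (TTI) condition on triplets of leaves. That work also reports that orientation, more than skeleton recovery, degrades as the noise approaches a Gaussian.

TTI is a population statement. The root may be far from every leaf, and its non-Gaussian signature is attenuated along each edge. Identifiability does not say whether a deep hierarchy can be oriented from a feasible sample, or which features of the noise set the cost. Nor does it say whether a nonlinear procedure could exploit a special law, such as the exponential with its sharp boundary, to avoid the attenuation.

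We answer these questions at the level of polynomial exponents. Our contributions are as follows.

**Gaussian domination.** On bounded-degree trees with edge correlations bounded away from 0 and 1, and for any i.i.d. noise with a density, the leaves reveal essentially no more about a deep latent variable than one Gaussian observation. Its signal-to-noise ratio is an effective conductance, up to $n^{o(1)}$ (Lemma 4.1 and Theorem 4.2). The density need not be smooth.

**The exact exponent on regular trees.** For homogeneous regular trees and every non-Gaussian law with finite variance, a density and a tail index, we locate the phase transition and find the exponent below it (Theorem 5.3). A pooled version of TTI attains it adaptively. If the fourth moment is finite, the result extends to recovery of the whole directed tree (Corollary 5.4).

**A formula for general trees.** For bounded-degree trees with known edge correlations, bounded as above, the worst-case cost of certifying a root from its cumulant of order $k\in\{3,4\}$ is $J_{\min}^{-2}J_{\max}^{-(k-2)}$, up to $n^{o(1)}$. Here $J_{\min}$ and $J_{\max}$ are the conductances of the root's weakest and strongest branches (Theorem 5.5).

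## 2 Related Work

**Causal orientation from non-Gaussianity.** The Triad condition (Cai et al., 2019), the generalized independent noise condition (Xie et al., 2020; 2024) and TTI (Anonymous, 2027) establish identifiability with latent variables. Our test uses their independence relation. Finite-sample guarantees exist for fully observed models (Tramontano et al., 2022; Oh et al., 2025). We know of no earlier matching bounds for orienting deep latent edges. Cumulant ratios of the kind used in Theorem 5.5 go back to Geary (1942) and appear in Tramontano et al. (2022). Gnecco et al. (2021) use extreme events to orient observed variables.

**Reconstruction and skeleton recovery.** Distance and quartet methods recover skeletons with sample bounds that grow exponentially in the depth (Choi et al., 2011; Anandkumar et al., 2011). Above the bound of Kesten & Stigum (1966), combining many leaves removes this growth (Mossel, 2004; Roch, 2010; Daskalakis et al., 2011). The closest work is Mossel et al. (2013), whose continuous model is Gaussian and so has no identifiable root. Conductances entered this subject with Evans et al. (2000). The Kesten–Stigum bound is not sharp for general channels (Mossel, 2001; Sly, 2011), but it becomes sharp when enough noise is added at the leaves (Janson & Mossel, 2004). We show that a linear model with a noise density supplies the required smoothing by itself.

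**Statistical tools.** We use moment matching in Gaussian noise (Wu & Yang, 2020; Chen & Niles-Weed, 2022), a splitting argument in the spirit of Nummelin (1978), and the comparison of flows with cuts from Lyons (1990). Our test measures dependence through characteristic functions, as in Székely et al. (2007). It eliminates an unknown coefficient by test inversion, as in Anderson & Rubin (1949).

## 3 Latent Tree Structural Causal Model

**Latent tree structure.** Let $T=(V,E)$ be a tree. Its $n$ leaves $O$ are observed, and its internal nodes are latent and have degree at least three. A *branch at $a$* is a component of $T-a$. When no confusion can arise, we identify a branch with its leaves.

**Structural equation model.** A latent-tree structural causal model (LT-SCM) orients $T$ away from an internal root $r$. Each variable is a nonzero multiple of its parent plus independent non-Gaussian noise of finite variance. For rates we use the standardized form

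$$X_r=\varepsilon_r,\qquad X_v=\theta_vX_{\mathrm{pa}(v)}+\sigma_v\varepsilon_v,\qquad \sigma_v=\sqrt{1-\theta_v^2}, \tag{1}$$

where every noise has mean 0 and variance 1, and $\theta_v$ is the correlation attached to the edge $\{\mathrm{pa}(v),v\}$. The correlation $\rho_{uv}$ is the product of the edge correlations between $u$ and $v$, whatever the root.

All rate statements assume that degrees are at most $\Delta$ and that edge correlations lie in $[\theta_-,\theta_+]\subset(0,1)$. Constants $c,C$, the relation $\asymp$, and $o(1)$ terms may depend on these parameters and on the noise law, but not otherwise on the tree. We write $P_r$ for the law of $X_O$ when the root is $r$ and all noises have the same law $\mu$.

**The noise exponent.** Call a standardized law $\mu$ *admissible* if it is non-Gaussian, has a density, and has a tail index

$$\alpha=\lim_{x\to\infty}\frac{-\log \mathbb P(|\varepsilon|>x)}{\log x}\in[2,\infty].$$

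Let $k$ be the least $j\ge3$ such that $\mathbb E|\varepsilon|^j<\infty$ and the cumulant $\kappa_j(\varepsilon)$ is nonzero. Put $k=\infty$ if there is no such $j$. Define

$$\gamma=\min\{k,\ \alpha/2\}. \tag{2}$$

This is finite, because a Gaussian is determined by its moments.

**Sound procedures.** A procedure receives $N$ independent copies of $X_O$ and either returns a vertex or abstains. It is *$\delta$-sound* on a class of models if, for every model in the class and every $N$, it returns a vertex other than the root with probability at most $\delta$. Throughout, $\delta\le1/4$.

## 4 Conductance Geometry and Information Limits

This section bounds what the leaves can reveal about a latent edge. We first identify the relevant signal-to-noise ratio. We then show that no noise density improves on it by more than a subpolynomial factor.

### 4.1 Branch Conductance

Orient $T$ away from an internal vertex $a$, and let $B\subseteq O$. A statistic $Y=\sum_{u\in B}w_uX_u$ with $\sum_uw_u\rho_{au}=1$ has the form $Y=X_a+W$, with $W$ independent of $X_a$. The numbers $f_v=\sum_{u\text{ at or below }v}w_u\rho_{au}$ form a unit flow from $a$ to $B$, and

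$$\operatorname{Var}W=\sum_{v\ne a}f_v^2\,\sigma_v^2/\rho_{av}^2. \tag{3}$$

Define $J(a,B)=1/\min_w\operatorname{Var}W$. By Thomson's principle, this is the effective conductance from $a$ to $B$ when the edge into $v$ has resistance $\sigma_v^2/\rho_{av}^2$. It is additive over branches at $a$.

A *cut* between $a$ and $B$ is a set $\Pi\subseteq V\setminus\{a\}$ meeting every path from $a$ to $B$. Its *weight* is $\sum_{v\in\Pi}\rho_{av}^2$.

**Lemma 4.1 (Conductance and cuts).** *Every branch $B$ at $a$ satisfies $n^{-C}\le J(a,B)\le C$. The minimum weight $F$ of a cut between $a$ and $O$ satisfies $n^{-C}\le F\le C\,J(a,O)\log n$.*

The proof is in Appendix A.1.

### 4.2 Gaussian Domination

Let $Q_x$ be the law of $X_B$ when $T$ is oriented away from $a$, $X_a=x$, and all noises have law $\mu$.

**Theorem 4.2 (Gaussian domination).** *Let $\mu$ have a density, fix $\eta,L>0$, and let $n$ be large. Suppose that some cut between $a$ and $B$ has weight at most $F$, where $F\le n^{-\eta}$. Put $s=n^\eta F$. Then there is a Markov kernel $K$, not depending on $x$, such that*

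$$\mathrm{TV}\big(Q_x,\ K\,\mathcal N(\sqrt s\,x,1)\big)\le n^{-L}\qquad\text{for all }x\in\mathbb R.$$

**On the mechanism.** A single noise variable may have a very rough density. A vertex and its children together, however, contain a smooth component in the direction of the incoming signal, with probability as close to one as we like. Such blocks form a cut with overwhelming probability, and the signal must pass through them. Appendix A.2 gives the proof.

### 4.3 The Cost of Reversing an Edge

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Testing $P$ against $Q$ with both error probabilities at most $1/4$ requires at least $c/H^2(P,Q)$ samples.

**Theorem 4.3 (Lower bound for every admissible law).** *Let $\mu$ be admissible and let $a,v$ be adjacent internal vertices. Suppose that a cut between $a$ and $B$ has weight $F\ge n^{-C_1}$, with $C_1$ fixed. Then the marginals on $B$ satisfy*

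$$H^2(P_a|_B,\ P_v|_B)\le n^{o(1)}F^{\gamma}.$$

*In particular, deciding whether the root is $a$ or $v$ requires $n^{-o(1)}J(a,O)^{-\gamma}$ samples.*

The bound holds even when the skeleton, the edge correlations and $\mu$ are known. It is proved in Appendix A.3.

## 5 Root Identification at the Optimal Rate

### 5.1 A Pooled Three-Terminal Test

For $b,h\ge2$, let $T_h$ be the ball of radius $h$ around a vertex $o$ of the $(b+1)$-regular tree, so that $n=(b+1)b^{h-1}$. The causal root may be any internal vertex. On $T_h$, the words *below*, *sibling* and *height* refer to the tree hung from $o$. Let $S_v$ be the sum of the leaf variables at or below $v$.

Each branch at an internal vertex $m$ receives a *representative*. For a branch below $m$, this is the neighbor of $m$ in that branch. For the branch containing $o$, it is a fixed sibling of $m$. Given three branches $1,2,3$ at $m$, write $S_1,S_2,S_3$ for the sums of their representatives, and put $Y=(S_1,S_2)$.

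Let

$$\mathcal S=\{j/(2^lN):\ j,l\in\mathbb Z,\ |j|\le N,\ 0\le l\le\lceil\log_2n\rceil\}.$$

Let $\mathcal G$ consist of the following functions of the leaves of branch 3:

- the waves $e^{itS_3}$, for $t\in\mathcal S$;
- the indicators $\mathbf 1\{\min_w|S_w|>2^l\}$, for $l=0,\dots,n$ and every possible $j\ge0$, where $w$ ranges over the vertices $j$ levels below the representative.

For $\xi\in\mathbb R^2$ and $G\in\mathcal G$, with $\bar G$ the sample mean and $0/0=0$, define

$$Z(\xi,G)=\frac{\big|\sum_{j=1}^N(G^{(j)}-\bar G)\,e^{i\xi\cdot Y^{(j)}}\big|}{\big(\sum_{j=1}^N|G^{(j)}-\bar G|^2\big)^{1/2}}. \tag{4}$$

**Definition 5.1 (Pooled TTI).** Put $z=C_0\sqrt{\log(nN/\delta)}$, where $C_0$ is a large absolute constant. The test $(1,2;3)$ *rejects* if, for every unit vector $\omega\in\mathbb R^2$, some $s\in\mathcal S$ and $G\in\mathcal G$ satisfy $Z(s\omega,G)>z$.

For adjacent internal vertices $a,m$, let branch 1 at $m$ be the one containing $a$, and fix two other branches 2 and 3. *Declare* $a\to m$ if both $(1,2;3)$ and $(1,3;2)$ reject. If exactly one internal vertex has all its internal edges declared outgoing, return it. Otherwise abstain.

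**Theorem 5.2 (Soundness).** *Pooled TTI is $\delta$-sound on the class of all LT-SCMs with skeleton $T_h$, with arbitrary coefficients and arbitrary vertex-dependent noise laws.*

The proof is in Appendix A.4. The waves detect a nonzero cumulant. The indicators detect a rare shock that reaches several sub-branches at once.

### 5.2 The Phase Transition on Regular Trees

Give every edge of $T_h$ the correlation $\theta\in(0,1)$. Put $\lambda=b\theta^2$ and

$$J_h=\Big(\sum_{j=0}^h\lambda^{-j}\Big)^{-1}\asymp\begin{cases}1,&\lambda>1,\\ 1/h,&\lambda=1,\\ \lambda^h,&\lambda<1.\end{cases}$$

The uniform flow minimizes (3), so $J(o,O)\asymp J_h$. Let $N^\star$ be the least $N$ for which some procedure, knowing $T_h$, $\theta$ and $\mu$, returns $r$ with probability at least $3/4$ under every $P_r$.

**Theorem 5.3 (Sample complexity of orientation).** *Fix $b$, $\theta$ and an admissible law $\mu$, and let $h\to\infty$.*

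*(i) If $b\theta^2>1$, then $N^\star=O(\log n)$.*

*(ii) If $b\theta^2=1$, then $N^\star\le(\log n)^{O(1)}$.*

*(iii) If $b\theta^2<1$, then $N^\star=(b\theta^2)^{-\gamma h}\,n^{o(1)}$.*

*Pooled TTI attains all three upper bounds without using $\theta$ or $\mu$. In contrast, for every $\theta$, a procedure that reads only a fixed set of $O(1)$ leaves needs at least $\theta^{-2\gamma h}n^{-o(1)}$ samples.*

**Corollary 5.4 (Recovery of the directed tree).** *Suppose also that $\mu$ has a finite fourth moment, and that the learner knows $b$ and $h$ but not the positions of the observed variables in $T_h$. Then $O(J_h^{-2}\log(n/\delta))$ samples recover the skeleton with probability $1-\delta$. Statements (i)–(iii) hold for recovery of the whole directed tree.*

Proofs are in Appendices A.5 and A.6. If $\lambda<1$ and $\alpha>4$, then $\gamma>2$. In that case orientation is polynomially more expensive than skeleton recovery.

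**On the density assumption.** It cannot be dropped. Let the noise be uniform on $\{\pm1\}$ and let $\theta$ be transcendental. A leaf at distance $j$ from the root has value $\pm\theta^j+\sigma y$ with $y\in\mathbb Q(\theta)$. Since $\sigma\notin\mathbb Q(\theta)$, this value determines $j$. One sample then identifies the root.

### 5.3 General Trees

Fix a tree with at least two internal vertices, its edge correlations, and $k\in\{3,4\}$. Let $\mathcal C_k$ be the class of models (1), with any internal root and vertex-dependent noise laws, such that

$$\mathbb E\,\varepsilon_v^{2k}\le M\ \text{ for all }v,\qquad|\kappa_k(\varepsilon_r)|\ge1/M.$$

Here $M$ is a constant, sufficiently large in terms of $\theta_\pm$. Let $J_{\min}(r)$ and $J_{\max}(r)$ be the least and greatest conductances of a branch at $r$, and put

$$I_k(r)=J_{\min}(r)^2\,J_{\max}(r)^{k-2}.$$

**Theorem 5.5 (Conductance formula).**

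*(i) There is a procedure, using the tree, its edge correlations, $k$ and $M$, that is $\delta$-sound on $\mathcal C_k$. For each model in $\mathcal C_k$, it returns the root $r$ with probability at least $1-\delta$ once $N\ge C(\log n)^k\log(n/\delta)/I_k(r)$.*

*(ii) For every internal vertex $r$, some model in $\mathcal C_k$ with root $r$ has the following property. Every procedure that is $1/4$-sound on $\mathcal C_k$ needs at least $n^{-o(1)}/I_k(r)$ samples to return $r$ with probability $3/4$.*

Thus depth matters only through the branches at the root. The proof is in Appendix A.7.

## 6 Examples

Table 1 evaluates Theorem 5.3 for $b=2$. The first four laws are those in the experiments of Anonymous (2027), after standardization.

**Table 1:** Sample complexity of root identification for $b=2$. Entries for $\theta=0.5$ are exact up to $n^{o(1)}$.

| Noise | $k$ | $\alpha$ | $\gamma$ | $\theta=0.5$ | $\theta=0.8$ |
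|---|---|---|---|---|---|
| Exponential | 3 | $\infty$ | 3 | $n^3$ | $O(\log n)$ |
| Laplace | 4 | $\infty$ | 4 | $n^4$ | $O(\log n)$ |
| Student $t_{20}$ | 4 | 20 | 4 | $n^4$ | $O(\log n)$ |
| Student $t_5$ | 4 | 5 | 5/2 | $n^{5/2}$ | $O(\log n)$ |
| Student $t_3$ | $\infty$ | 3 | 3/2 | $n^{3/2}$ | $O(\log n)$ |
| Uniform | 4 | $\infty$ | 4 | $n^4$ | $O(\log n)$ |

Skewness and heavy tails lower the exponent, while jumps in the density do not. With $\theta=0.8$ and Laplace noise, any one triplet of leaves needs more than $n^{2.5}$ samples for large $n$, whereas pooling needs $O(\log n)$.

## 7 Discussion and Conclusion

On homogeneous regular trees, causal orientation has the same threshold for every admissible noise law. Below the threshold, the law affects the exponent only through its first non-Gaussian cumulant and its tail index. Three-terminal independence suffices to reach this exponent, provided that the terminals are pooled over branches.

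The results have several limits. Our bounds match only up to $n^{o(1)}$, so we do not determine the optimal logarithmic factors at or above the threshold. On general trees, the matching bounds are worst-case over noise laws and assume known edge correlations. Finally, the lower bound for a fixed set of leaves applies to each individual TTI test. It does not cover the score of Anonymous (2027) that averages over many triplets, which is subject only to the general lower bound.

## A Proofs

We use three standard facts.

- The Hellinger distance $H$ is a metric, does not increase under Markov kernels, and satisfies $H^2\le2\,\mathrm{TV}$.
- If $N\ge C\log(1/\delta)$, the median-of-means estimator of a mean has error at most $C\sqrt{\operatorname{Var}\cdot\log(1/\delta)/N}$ with probability $1-\delta$ (Lugosi & Mendelson, 2019).
- A unit-variance linear combination of independent standardized variables with $2k$-th moments at most $M$ has $2k$-th moment at most $C_kM$ (Rosenthal's inequality).

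### A.1 Proof of Lemma 4.1

The first edge of a branch has resistance at least $(1-\theta_+^2)/\theta_+^2$, so $J(a,B)\le C$. Internal degrees are at least three, so every branch contains a leaf $u$ within distance $1+\log_2n$ of $a$. Using this leaf alone gives $J(a,B)\ge\rho_{au}^2\ge n^{-C}$. Every cut meets the path to $u$, so $F\ge n^{-C}$ as well.

By the max-flow min-cut theorem, there is a nonnegative flow $f$ of value $F$ with $f_v\le\rho_{av}^2$. Applying (3) to $f/F$ gives

$$1/J(a,O)\le F^{-2}\sum_vf_v.$$

The vertices at distance $j$ from $a$ carry total flow at most $\min\{F,n\theta_+^{2j}\}$. Since $F\ge n^{-C}$, the sum over $j$ is at most $CF\log n$. Hence $F\le CJ(a,O)\log n$. ∎

### A.2 Proof of Theorem 4.2

For an internal vertex $v\ne a$ with children $w_1,\dots,w_d$, put

$$\boldsymbol\theta=(\theta_{w_j})_{j\le d},\qquad\zeta^v=(\theta_{w_j}\sigma_v\varepsilon_v+\sigma_{w_j}\varepsilon_{w_j})_{j\le d}.$$

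Then $X_{w_j}=\theta_{w_j}\theta_vX_{\mathrm{pa}(v)}+\zeta^v_j$. Since $v$ is latent, the leaves depend on these $d+1$ noises only through $\zeta^v$.

Let $U=\sum_{j\ge1}j^{-3}Z_j$, where the $Z_j$ are independent and $Z_j$ is a standard Gaussian conditioned on $|Z_j|\le j$. Note that $|U|\le2$.

**Lemma A.1 (Splitting).** *For every $p>0$ there is $\tau>0$, depending only on $p,\mu,\Delta,\theta_\pm$, such that the law of $\zeta^v$ is a mixture with one component of weight at least $1-p$ equal to the law of $\zeta'+\tau U\boldsymbol\theta$, where $\zeta'$ is independent of $U$.*

*Proof.* Let $g_u$ be the density of $\sigma_u\varepsilon_u$. The density of $\zeta^v$ is

$$g(z)=\int g_v(y)\prod_jg_{w_j}(z_j-\theta_{w_j}y)\,dy.$$

Let $\tilde g\le g$ be obtained by replacing each $g_{w_j}$ with $\min\{g_{w_j},R\}$. Put $\Omega=\sup_{|t|\le2\tau}\|g_v(\cdot+t)-g_v\|_1$. The substitution $y\mapsto y+t$ shows that

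$$|\tilde g(z+t\boldsymbol\theta)-\tilde g(z)|\le R^d\Omega\qquad(|t|\le2\tau).$$

Define $g'(z)=\mathbf 1\{\|z\|_\infty\le R\}\,(\tilde g(z)-R^d\Omega)_+$. Then $g'(z-t\boldsymbol\theta)\le g(z)$ for all $|t|\le2\tau$, and hence

$$\mathbb E\,g'(z-\tau U\boldsymbol\theta)\le g(z).$$

Choose $R$ so that $\tilde g$ has mass at least $1-p/2$ on $[-R,R]^d$. By continuity of translation in $L^1$, choose $\tau$ so that $(2R)^dR^d\Omega\le p/2$. Both choices are uniform, because $d<\Delta$ and the scales $\sigma_u$ lie in a compact subset of $(0,1)$. Thus $\int g'\ge1-p$. Take $\zeta'$ with density proportional to $g'$. ∎

*Proof of the theorem.* Put $m=\lfloor\eta\log n/(8\log(1/\theta_-))\rfloor$, so that $\theta_-^{-4m}\le n^{\eta/2}$. Let $\Pi$ be the given cut. Every $u\in\Pi$ has $\rho_{au}^2\le n^{-\eta}$, and so lies at distance at least $4m$ from $a$.

Consider the vectors $\zeta^v$ for internal vertices $v$ at odd distance from $a$. They involve disjoint sets of noises and are therefore independent. Generate each by Lemma A.1. Call $v$ *good* if the distinguished component is used, and write $U_v$ for its copy of $U$.

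Among the $2m$ nearest strict ancestors of any $u\in\Pi$, exactly $m$ are at odd distance from $a$. The probability that, for some $u\in\Pi$, none of these is good is at most $2np^m$. Fix $p$ so small that this is at most $n^{-L}/2$ for large $n$.

Condition on a pattern of good vertices outside this event. Select one such good ancestor for each $u\in\Pi$, and discard every selected vertex that has a selected strict ancestor. The resulting set $\Pi'$ meets each path from $a$ to $B$ exactly once. Its weight is at most $\theta_-^{-4m}F\le n^{\eta/2}F$. A leaf $u\in B$ below $v\in\Pi'$ satisfies

$$X_u=\rho_{vu}(\rho_{av}x+\tau U_v)+R_u,$$

where the vector $(R_u)$ is independent of $(U_v)_{v\in\Pi'}$ and its law does not depend on $x$.

Let $q=\lceil\log n\rceil$. In each $U_v$ with $v\in\Pi'$, replace the variable $Z_q$ by an unconditioned standard Gaussian $Z^v$. This costs at most $2ne^{-q^2/2}\le n^{-L}/2$ in total variation.

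After the replacement, $X_B$ is obtained from $(\rho_{av}x+\tau q^{-3}Z^v)_{v\in\Pi'}$ by a kernel that does not depend on $x$. By sufficiency, this Gaussian vector can be generated from $\mathcal N(\sqrt{s'}x,1)$, where

$$s'=\tau^{-2}q^6\sum_{v\in\Pi'}\rho_{av}^2\le n^\eta F=s$$

for large $n$. That observation can in turn be generated from $\mathcal N(\sqrt sx,1)$ by scaling and adding noise. The pattern of good vertices does not depend on $x$, so averaging over it gives $K$. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.2 (Moment matching).** *Let $V,V'$ be random vectors in dimension at most two, let $Z$ be an independent standard Gaussian vector, and let $p\ge1$. Then*

$$H^2(V+Z,V'+Z)\le C_p\Big[\mathbb P(|V|>1)+\mathbb P(|V'|>1)+D^2\Big],$$

*where, with $j$ ranging over multi-indices,*

$$D=\mathbb E|V|^p+\mathbb E|V'|^p+\sum_{1\le|j|<p}|\mathbb EV^j-\mathbb EV'^j|.$$

*Proof.* Replace each vector by zero when its norm exceeds one. The two probability terms pay for this change. A moment of degree less than $p$ changes by at most the $p$-th absolute moment. The truncated absolute moment of order $\lceil p\rceil$ obeys the same bound.

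Let $\varphi$ be the density of $Z$. After truncation, the density of $V+Z$ is $g(z)=\varphi(z)\,\mathbb E\,e^{z\cdot V-|V|^2/2}$. Define $g'$ likewise. On the unit ball, the derivatives of $w\mapsto e^{z\cdot w-|w|^2/2}$ up to order $\lceil p\rceil$ are at most $C_pe^{2|z|}$. Taylor's theorem therefore gives $|g-g'|\le C_pDe^{2|z|}\varphi$. Also $g'\ge e^{-|z|-1/2}\varphi$. Hence $H^2(g,g')\le\int(g-g')^2/g'\le C_pD^2$. ∎

*Proof of the theorem.* Fix a small $\eta>0$. If $F>n^{-3\eta}$, then $H^2\le2\le2n^{3\eta\gamma}F^\gamma$. Assume therefore that $F\le n^{-3\eta}$.

For large $n$, the cut does not contain $v$. It splits into a cut from $a$ on one side of the edge $\{a,v\}$ and a cut from $v$ on the other. Each has weight at most $F/\theta_-^2$.

Given $(X_a,X_v)$, the two sides are independent, and their conditional laws are the same under $P_a$ and $P_v$. Apply Theorem 4.2 to both sides with $s=n^\eta F/\theta_-^2$. Up to total variation $2n^{-L}$, the two laws of $X_B$ are then the images of $\sqrt sV+Z$ and $\sqrt sV'+Z$ under one kernel, where

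$$V=(\varepsilon,\ \theta\varepsilon+\sigma\varepsilon'),\qquad V'=(\theta\varepsilon+\sigma\varepsilon',\ \varepsilon).$$

Here $\theta$ is the correlation of the edge, and $\varepsilon,\varepsilon'$ are independent with law $\mu$.

Since $\gamma<\alpha$, the moments of order $\gamma$ are finite. Since $\gamma\le k$, the moments of $V$ and $V'$ of degree less than $\gamma$ equal those of a Gaussian with their common covariance. Finally, $\mathbb P(|V|>s^{-1/2})\le s^{\gamma-\eta}$ for small $s$, because $\gamma\le\alpha/2$. Lemma A.2 with $p=\gamma$ gives

$$H^2(P_a|_B,P_v|_B)\le C(n^{-L}+s^{\gamma-\eta}).$$

As $F\ge n^{-C_1}$, the right side is at most $n^{O(\eta)}F^\gamma$ when $L$ is large. Since $\eta$ was arbitrary, the bound follows. The last assertion follows from Lemma 4.1. ∎

### A.4 Proof of Theorem 5.2

Suppose that the root lies in neither branch 1 nor branch 2 at $m$. Then $Y=X_m\mathbf c+W$ for some $\mathbf c\in\mathbb R^2$, where $W$ depends only on noises inside these two branches. Choose a unit vector $\omega\perp\mathbf c$. Then $\omega\cdot Y$ is independent of all variables in branch 3.

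Condition on the data from branch 3, and fix $s$ and $G$. The sum in the numerator of $Z(s\omega,G)$ is a linear combination of i.i.d. variables of modulus one, with coefficients summing to zero. Hoeffding's inequality, applied to its real and imaginary parts, gives

$$\mathbb P\big(Z(s\omega,G)>z\big)\le4e^{-z^2/4}.$$

There are $(nN)^{O(1)}$ choices of a test, $s$ and $G$. For large $C_0$, with probability at least $1-\delta/2$, no test rejects whose first two branches avoid the root.

Assume this event. If the true direction is $m\to a$, then the root is outside branch 1 and outside at least one of branches 2 and 3. So $a\to m$ is not declared. Every internal vertex other than the root has an incoming internal edge, and therefore is not returned. ∎

### A.5 Proof of Theorem 5.3

**Lower bounds.** Apply Theorem 4.3 to $o$ and one of its neighbors. Since $J(o,O)\asymp J_h$, this gives the lower bound in (iii). For a fixed set $B$ of $O(1)$ leaves, use $B$ itself as the cut. Its weight is $|B|\theta^{2h}$.

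**Setup for the upper bounds.** By Appendix A.4, it suffices to show that the tests at each internal neighbor $m$ of $r$, with $r$ in branch 1, all reject. There are at most $2(b+1)$ such tests. Fix one.

Let $v\ne o$ have height $\ell$, and suppose that the root is not strictly below $v$. Then $S_v$ equals $(b\theta)^\ell X_v$ plus a combination of the noises strictly below $v$, and

$$\operatorname{Var}S_v=b^\ell\Big(\lambda^\ell+\sigma^2\sum_{j<\ell}\lambda^j\Big)\asymp(b\theta)^{2\ell}/J_\ell. \tag{5}$$

This applies to all three representatives. Each is within distance two of $m$, and their heights differ from that of $m$ by at most one. The first is either $r$ or a causal child of $r$.

Let $\ell$ now be the height of $m$, and put $\beta=\sqrt{J_\ell}\ge\sqrt{J_h}$. Let $\nu$ be the least power of two that is at least the three standard deviations. Then

$$S_1/\nu=\beta_1\varepsilon_r+W_1,\qquad S_j/\nu=\beta_j(\theta\varepsilon_r+\sigma\varepsilon_m)+W_j\quad(j=2,3).$$

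Here all $\beta_j\asymp\beta$, and $\varepsilon_r,\varepsilon_m,W_1,W_2,W_3$ are independent and centered, with variances at most one. For every unit vector $\omega$ we can therefore write

$$\omega\cdot Y/\nu=\beta(x_1\varepsilon_r+x_2\varepsilon_m)+W,\qquad S_3/\nu=\beta(y_1\varepsilon_r+y_2\varepsilon_m)+W_3, \tag{6}$$

where $|(x_1,x_2)|\asymp1$, the $y_j$ are positive and of order one, and $W=\omega_1W_1+\omega_2W_2$.

Write $\operatorname{Cov}(A,G)=\mathbb EAG-\mathbb EA\,\mathbb EG$. Say that the test has *signal $D$* if, for every $\omega$, there are $s\in[-1,1]$ and $G$ such that

$$|\operatorname{Cov}(e^{is\omega\cdot Y/\nu},G)|\ge D\sqrt{\mathbb E|G|^2}>0.$$

Here $G$ is either an indicator in $\mathcal G$ or $e^{itS_3/\nu}$ with $|t|\le1$.

**Step 1: signal implies rejection.** Put $\Lambda=\log(nN/\delta)$. We claim that if the test has signal $D$ and $N\ge C\Lambda/D^2$, then it rejects with probability at least $1-\delta/(4b+4)$.

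Let $\pi=\mathbb E|G|^2$. Since $|G|\in\{0,1\}$, the covariance is at most $2\pi$, so $\pi\ge D^2/4$. Rounding $s/\nu$ and $t/\nu$ to $\mathcal S$ changes the covariance by at most $C\sqrt\pi/N$, by Cauchy–Schwarz.

Take a net of the unit disc with mesh $\delta/(nN)$. Bernstein's inequality and a union bound give, for all $\xi$ in the net and all $G\in\mathcal G$ with $\pi\ge D^2/4$,

$$|\widehat{\operatorname{Cov}}(e^{i\xi\cdot Y},G)-\operatorname{Cov}(e^{i\xi\cdot Y},G)|\le C\sqrt{\pi\Lambda/N},\qquad\sum_j|G^{(j)}|^2\le2N\pi.$$

By Markov's inequality, the sample mean of $|Y|$ is at most $Cn/\delta$. With suitable constants, these events together have the required probability. Both covariances are then $(Cn/\delta)$-Lipschitz in $\xi$, so the first bound extends to the whole disc. Hence every $\omega$ has a statistic (4) of size at least $D\sqrt{N/8}>z$.

**Step 2: constant signal when $\beta$ is bounded below.** Let $\psi$ be the logarithm of the characteristic function of $\mu$ near zero. It is twice continuously differentiable. Define

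$$\Psi(s,t)=\sum_{j=1}^2\big[\psi(\beta x_js+\beta y_jt)-\psi(\beta x_js)-\psi(\beta y_jt)\big].$$

By (6), $\operatorname{Cov}(e^{is\omega\cdot Y/\nu},e^{itS_3/\nu})$ is the product of the two marginal characteristic functions and $e^{\Psi}-1$. All variances are bounded. So on a fixed small square $|s|,|t|\le t_0$, the modulus of this covariance is comparable to $|\Psi(s,t)|$.

Suppose that $\Psi$ vanishes on the square. Differentiating in $s$ and $t$ gives

$$\sum_{j=1}^2x_jy_j\,\psi''(\beta x_js+\beta y_jt)=0.$$

At the origin this says $x_1y_1+x_2y_2=0$. Thus $x_1$ and $x_2$ are nonzero with opposite signs, and the forms $x_js+y_jt$ are linearly independent. Varying one form while fixing the other shows that $\psi''$ is constant near zero. Then $\mu$ has all the moments of a Gaussian and is Gaussian, a contradiction.

The supremum of $|\Psi|$ on the square is continuous in $(\beta,x,y)$. By compactness, for each $\beta_0>0$ the test has signal $c(\beta_0)>0$ whenever $\beta\ge\beta_0$.

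**Step 3: signal from a cumulant.** Suppose $k<\infty$. Then

$$\psi(x)=-x^2/2+\kappa_k(ix)^k/k!+o(|x|^k).$$

As $\beta\to0$, the function $\Psi$ therefore equals a polynomial of degree at most $k$ plus a uniform error $o(\beta^k)$. The coefficient of $s^2t^{k-2}$ has modulus

$$\frac{|\kappa_k|\,\beta^k}{2(k-2)!}\big(x_1^2y_1^{k-2}+x_2^2y_2^{k-2}\big)\ge c\beta^k.$$

All norms on polynomials of degree at most $k$ are equivalent. So the test has signal $c\beta^k$ for small $\beta$.

**Step 4: signal from the tail.** Suppose $\alpha<\infty$. Fix a small $\eta>0$ and an integer $j$ with $2\eta b^j\ge\alpha$. Constants may now depend on $\eta$. For small $\beta$, the third representative has height at least $j$.

For each of the $b^j$ vertices $w$ lying $j$ levels below it, write $S_w/\nu=\beta_wX_w+W_w$. Here $\beta_w\asymp\beta$, and the $W_w$ are independent with variances at most one. Each $X_w$ is a combination of boundedly many noises, in which $\varepsilon_r$ and $\varepsilon_m$ have coefficients of order one.

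Choose a power of two $R\in[\beta^{-\eta},2\beta^{-\eta}]$, and let $\mathcal E=\{\min_w|S_w|>R\nu\}$. Its indicator belongs to $\mathcal G$ for large $n$. On $\mathcal E$, either every $|W_w|$ exceeds $R/2$ or some $\beta_w|X_w|$ does. Hence

$$\mathbb P(\mathcal E)\le(4/R^2)^{b^j}+C\,\mathbb P(|\varepsilon|>c/\beta)\le C\beta^{\alpha-\eta}. \tag{7}$$

Put $A=\beta(x_1\varepsilon_r+x_2\varepsilon_m)$, and select the noise whose coefficient in $A$ is larger in modulus. With probability at least $1/2$, all other noises entering the $X_w$, and all the $W_w$, are bounded by a constant. If, independently, the selected noise exceeds $CR/\beta$ in modulus, then $\mathcal E$ occurs and $|A|\ge2$. Therefore

$$\mathbb P(\mathcal E,\ |A|\ge2)\ge c\beta^{(1+\eta)(\alpha+\eta)}. \tag{8}$$

The variable $W$ in (6) is independent of $(A,\mathbf 1_{\mathcal E})$, and $|\mathbb Ee^{isW}|\ge1/2$ for $|s|\le1$. Taking the real part of $-\operatorname{Cov}(e^{isA},\mathbf 1_{\mathcal E})$ gives

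$$2\,|\operatorname{Cov}(e^{is\omega\cdot Y/\nu},\mathbf 1_{\mathcal E})|\ \ge\ \mathbb E\big[(1-\cos sA)\mathbf 1_{\mathcal E}\big]-C\beta^2\,\mathbb P(\mathcal E).$$

Average over $s\in[0,1]$. The average of $1-\cos sA$ is nonnegative, and is at least $1/2$ when $|A|\ge2$. For small $\eta$, (7) and (8) show that the subtracted term is negligible. So some $s$ gives covariance at least $c\beta^{(1+\eta)(\alpha+\eta)}$. Dividing by $\sqrt{\mathbb P(\mathcal E)}$, we obtain signal $c\beta^{\alpha/2+O(\eta)}$.

**Conclusion.** If $\lambda>1$, then $\beta$ is bounded below, and Steps 1 and 2 give (i). In general, Steps 2–4 give signal $c_\eta\beta^{\gamma+\eta}$ for every $\eta>0$. By Step 1, it suffices that

$$N\ge C_\eta J_h^{-\gamma-\eta}\log(nN/\delta).$$

This proves (ii) and the upper bound in (iii). ∎

### A.6 Proof of Corollary 5.4

Suppose that the leaf sets of all vertices of height $\ell\le h-2$ are known. This holds for $\ell=0$. Covariances do not depend on the root, so we may compute them with root $o$. For distinct vertices $v,w$ of height $\ell$,

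$$\operatorname{Cov}(S_v,S_w)=(b\theta)^{2\ell}\,\theta^{\operatorname{dist}(v,w)}.$$

The distance is two for siblings and at least four otherwise. Thus the siblings of $v$ are the $b-1$ other vertices with the largest covariance. By (5), the gap is at least $cJ_h$ after standardization.

The standardized sums have bounded fourth moments. Median-of-means therefore orders the covariances correctly from $O(J_h^{-2}\log(n/\delta))$ samples, simultaneously for all pairs of true vertices at all heights. Induction on $\ell$ recovers the skeleton.

A finite fourth moment gives $\alpha\ge4$, and hence $\gamma\ge2$. So this cost is within the upper bounds of Theorem 5.3, and pooled TTI completes the recovery. The lower bound already holds with the skeleton known. ∎

### A.7 Proof of Theorem 5.5

**Part (i).** For each ordered pair $(a,r')$ of distinct internal vertices, we construct a quantity that vanishes when the root is $r'$ and is bounded away from zero when the root is $a$.

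Let $a=v_0,\dots,v_L=r'$ be the path between them. Let $B_l$ consist of the leaves in the branches at $v_l$ that avoid this path. Put $x=J(a,B_0)$ and $y=J(a,O\setminus B_0)$. Setting the resistances on the path to zero gives

$$y\le\sum_{l\ge1}\rho_{av_l}^2J(v_l,B_l).$$

The $l$-th term is at most $C\theta_+^{2l}$, and $y\ge n^{-C}$. Hence some term is at least $cy/\log n$. Fix its index $l$, and put $v=v_l$ and $\rho=\rho_{av}$.

Let $Y_0$ be the statistic attaining $J(a,B_0)$. Let $Y_1$ be $1/\rho$ times the statistic attaining $J(v,B_l)$. Whatever the root,

$$\operatorname{Var}Y_0\le C/x,\qquad\operatorname{Var}Y_1\le C\log n/y.$$

For $1\le j\le k-1$, let $K_j$ be the joint cumulant of $k-j$ copies of $Y_0$ and $j$ copies of $Y_1$. If the root is $a$ or $r'$, the errors $Y_0-X_a$ and $Y_1-X_v/\rho$ are independent of each other and of $(X_a,X_v)$. Consequently

$$K_j=\begin{cases}\kappa_k(\varepsilon_a),&\text{if the root is }a,\\ \rho^{k-2j}\kappa_k(X_v),&\text{if the root is }r'.\end{cases}$$

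Take $j=1$ if $x\ge y$, and $j=k-2$ otherwise. Then $K_j-\rho^2K_{j+1}$ vanishes when the root is $r'$. Its modulus is at least $(1-\theta_+^2)/M$ when the root is $a$.

After standardizing $Y_0$ and $Y_1$, the cumulants are fixed polynomials in moments of degree at most $k$. The corresponding monomials have bounded variances. Median-of-means thus estimates $K_j-\rho^2K_{j+1}$, for all pairs simultaneously and with probability $1-\delta$, within the known radius

$$C\left(\frac{(\log n)^k\log(n/\delta)}{N\min\{x,y\}^2\max\{x,y\}^{k-2}}\right)^{1/2}.$$

This requires $N\ge C\log(n/\delta)$, and the procedure abstains otherwise.

Eliminate $r'$ if, for some $a$, the confidence interval excludes zero. Return the surviving vertex if it is unique. When all intervals are correct, the true root survives, which proves soundness. For $a=r$ we have $\min\{x,y\}\ge J_{\min}(r)$ and $\max\{x,y\}\ge J_{\max}(r)$. The stated sample size therefore eliminates every $r'\ne r$.

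**Part (ii).** If the weakest branch at $r$ is a single leaf, then $I_k(r)\asymp1$ and the bound is trivial. Otherwise let $v$ be the internal neighbor of $r$ in that branch, and let $\theta,\sigma$ belong to the edge $\{r,v\}$.

Let $\mu$ be the law of $(Z+\Xi)/\sqrt2$, where $Z$ is standard Gaussian and $\Xi$ is independent of $Z$. For $k=3$, take $\Xi$ to be a centered Poisson(1) variable. For $k=4$, take it to be the difference of two independent Poisson(1/2) variables. This law is infinitely divisible and has $\kappa_k=2^{-k/2}$. Let $\psi$ be its characteristic exponent.

The first model has root $r$, and all its noises have law $\mu$. The second has root $v$. In it, $\varepsilon_v$ has exponent $\theta^2\psi(\cdot/\theta)$, the term $\sigma\varepsilon_r$ has exponent $\sigma^2\psi$, and all other noises have law $\mu$. Both models lie in $\mathcal C_k$ when $M$ is large. The joint exponents of $(X_r,X_v)$ are

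$$\psi(s+\theta t)+\psi(\sigma t)\qquad\text{and}\qquad\theta^2\psi(s+t/\theta)+\sigma^2\psi(s).$$

Their values and their $t$-derivatives agree at $t=0$. So $X_r$ has the same law in both models, and $\mathbb E[X_v\mid X_r]=\theta X_r$ in both. The covariances also agree, and for $k=4$ both laws are symmetric. It follows that

$$\mathbb EX_r^lX_v^j\ \text{ is the same in both models whenever } j\le1\text{ or }l+j<k. \tag{9}$$

Every other noise has an independent Gaussian component of variance $1/2$. With only these components present, the optimal linear statistic on each side of the edge is sufficient. The remaining components can then be added independently. The data are therefore the image, under a common kernel, of

$$(\sqrt x\,X_r+Z_1,\ \sqrt y\,X_v+Z_2),$$

where $x$ and $y$ are twice the conductances from $r$ and $v$ to the leaves on their own sides. Degrees are bounded, so $x\asymp J_{\max}(r)$ and $y\asymp J_{\min}(r)$. Fix $\eta>0$ and distinguish two cases.

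*Case I: $x\le n^{-\eta}$.* Apply Lemma A.2 to $(\sqrt xX_r,\sqrt yX_v)$. By (9), every moment difference is $O(y\,x^{(k-2)/2})$. All moments are finite and $x,y\ge n^{-C}$, so a large constant $p$ makes the other terms negligible. Thus $H^2\le C_\eta\,y^2x^{k-2}$.

*Case II: $x>n^{-\eta}$.* Reveal $X_r$ exactly, and put $R=X_v-\theta X_r$. In both models $R$ is centered given $X_r$. Apply Lemma A.2 conditionally, with $p=2$. It bounds the squared Hellinger distance between $\sqrt yR+Z_2$ and $Z_2$ by $Cy^2\,\mathbb E[R^4\mid X_r]$. Averaging over the common law of $X_r$ and using the triangle inequality gives $H^2\le Cy^2\le Cn^{2\eta}y^2x^{k-2}$.

Since $\eta$ was arbitrary, $H^2\le n^{o(1)}I_k(r)$. A $1/4$-sound procedure returns $r$ with probability at most $1/4$ in the second model. To return $r$ with probability $3/4$ in the first, it needs at least $c/H^2$ samples. ∎
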